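# A Short Proof of Consistency for Boosting Prediction with Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting can be adapted to responses missing not at random by weighting the loss or by imputing it. Bian, Yi and He (2025) state that the resulting predictors are consistent in the maximum norm. In this paper, we give an elementary proof that treats both adjustments at once. Each adjusted risk is an integral of the original loss against a positive random measure, so the law of large numbers is needed for only finitely many fixed functions. The proof uses no derivative of the loss, no strong convexity, no concentration inequality and no analysis of the iterations. We also show that the stopped algorithm is consistent, even for the absolute loss, and we clarify the sense in which it converges for a fixed sample. All regularity conditions are stated in full.

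## 1 Introduction

Boosting builds a predictor by repeatedly adding simple functions to a current fit (Freund and Schapire, 1997). Friedman (2001) formulated it as gradient descent in a function space, and Bühlmann and Yu (2003) studied it under the squared loss. Convergence and consistency with complete data were examined by Zhang and Yu (2005) and Biau and Cadre (2017), among others.

With incomplete responses, the loss must be adjusted. Hothorn et al. (2006) and Chen and Yi (2024) did so for boosting with censored data. Related risk bounds were obtained by Liu and Goldberg (2020) for missing responses and by Ausset et al. (2022) for censored ones. The closest work is Bian, Yi and He (2025), henceforth BYH, who consider responses *missing not at random* (MNAR). They propose an *inverse propensity weight* (IPW) loss and a *Buckley–James* (BJ) type loss. Their Theorem 1 concerns convergence of the iterations. Their Theorem 2, which we regard as the main result, asserts consistency under the conditions of Theorem 1 and one further condition.

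In this paper, we prove consistency directly. The missingness, the estimated propensity and the simulated responses are all absorbed into one positive measure, which is tested on one fixed function at a time. Positivity then carries the conclusion from a finite set of predictors to the whole class. Apart from compactness, the tools are the law of large numbers, dominated convergence and the inequalities of Markov and Chebyshev.

The general devices are classical. The compactness argument goes back to Wald (1949) and Jennrich (1969), and Newey (1991) gives a general form of the passage from pointwise to uniform convergence. The use of convexity outside a ball follows Hjort and Pollard (1993). Our contribution is the reduction that makes these devices sufficient here, together with the treatment of the stopped algorithm.

Two qualifications are needed. First, BYH place their conditions (B1)–(B9) and their proofs in a supplement that was not available to us. Our conditions follow the descriptions in their main text, with an explicit restriction on the function class in the role of (B9). We cannot certify that their list implies ours word for word, or compare the proofs line by line. Second, their Theorem 1, read literally, fails in a simple least squares example. We give that example and prove a corrected statement.

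Section 2 introduces the adjusted losses, and Section 3 describes the estimated components and the algorithm. Section 4 presents the results, which are discussed in Section 5. Conditions and proofs are collected in the Supplementary Materials at the end. The proof of the main theorem consists of Sections S.2 and S.5.

## 2 Boosting Prediction with MNAR Data

### 2.1 Objective and Data

Let $X\in\mathcal X$ be a covariate vector and $Y$ a continuous response. Write $Pg=E\{g(X,Y)\}$. Let $\mathcal F$ be a class of bounded continuous functions from $\mathcal X$ to a closed interval $\mathcal V$, possibly $\mathbb R$, and put $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|$. For a loss $L$, the *risk* and the target are
$$
\mathcal R(f)=E\{L(Y,f(X))\},\qquad f^*=\operatorname*{argmin}_{f\in\mathcal F}\mathcal R(f).
$$
We measure the variation of the loss by
$$
W_B(y)=1+\sup\{|L(y,v)-L(y,v')|:\ v,v'\in\mathcal V\cap[-B,B]\},\qquad B>0 .
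$$
This function is bounded for the absolute loss and for the Huber loss with a fixed transition point. It is $O(1+|y|)$ for the squared loss.

Let $R=1$ if $Y$ is observed and $R=0$ otherwise. The observed sample is $\mathcal O=\{(X_i,R_i,R_iY_i):i=1,\ldots,n\}$. Let $\pi(y,x)=\Pr(R=1\mid Y=y,X=x)$ be the *propensity*, and let $p_r(y\mid x)$ be the density of $Y$ given $X=x$ and $R=r$. As in Kim and Yu (2011), Bayes' rule gives
$$
p_0=\frac qA,\qquad q=\Big(\frac1\pi-1\Big)p_1,\qquad A(x)=\int q(y\mid x)\,dy=\frac{\Pr(R=0\mid X=x)}{\Pr(R=1\mid X=x)}. \tag{1}
$$
Let $\hat\pi\in(0,1)$ and a density $\hat p_1$ be estimates computed from $\mathcal O$. Substituting them in (1) defines $\hat q$, $\hat A$ and $\hat p_0$.

### 2.2 Adjusted Losses as Integrals

Define a positive random measure $Q_n$ by one of the formulas
$$
\text{IPW:}\quad Q_ng=\frac1n\sum_{i=1}^n\frac{R_i\,g(X_i,Y_i)}{\hat\pi(Y_i,X_i)},
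$$
$$
\text{BJ:}\quad Q_ng=\frac1n\sum_{i=1}^n\Big\{R_i\,g(X_i,Y_i)+\frac{1-R_i}{N}\sum_{k=1}^N g\big(X_i,Y_i^{(k)}\big)\Big\}.
$$
Given $\mathcal O$, the $Y_i^{(k)}$ are independent draws from $\hat p_0(\cdot\mid X_i)$. The number $N\ge1$ may be fixed or may vary with $n$. The estimator in equation (16) of BYH is
$$
\hat f_n^{\mathrm{AL}}=\operatorname*{argmin}_{f\in\mathcal F}\hat{\mathcal R}_n(f),\qquad \hat{\mathcal R}_n(f)=Q_n\{L(y,f(x))\}. \tag{2}
$$

The estimation error enters our argument only through
$$
\Delta_n(W)=
\begin{cases}
\displaystyle\frac1n\sum_{i=1}^nR_iW(Y_i)\Big|\frac1{\hat\pi(Y_i,X_i)}-\frac1{\pi(Y_i,X_i)}\Big| & \text{(IPW)},\\[3mm]
\displaystyle\frac1n\sum_{i=1}^n(1-R_i)\int W(y)\,|\hat p_0(y\mid X_i)-p_0(y\mid X_i)|\,dy & \text{(BJ)}.
\end{cases}
$$
Condition (C4) of Section S.1 requires $\Delta_n(W_B)\to0$ in probability, at no particular rate. The next result is the only probabilistic input to the main theorem.

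**Proposition 1.** *Assume (C1), (C2) and (C4). If $g$ is measurable and $|g(x,y)|\le W_B(y)$ for some $B$, then $Q_ng\to Pg$ in probability, for either adjustment.*

## 3 Implementation Details

### 3.1 Consistency of the Estimated Components

BYH obtain $\hat\pi$ and $\hat p_1$ by the methods of Morikawa and Kim (2021), and their theory assumes that both are consistent. The following proposition derives (C4) from such consistency. The estimates may be computed from the same sample as the predictor.

**Proposition 2.** *Assume (C1) and (C2), and suppose that $\sup_{y,x}|\hat\pi-\pi|\to0$ in probability. Then (C4) holds for IPW. It also holds for BJ if, for each $B$,*
$$
\max_{i\le n}\int W_B(y)\,|\hat p_1(y\mid X_i)-p_1(y\mid X_i)|\,dy\to0\quad\text{in probability},
$$
*and either $W_B$ is bounded or $\sup\pi<1$.*

### 3.2 The Boosting Algorithm

Let $\mathcal C=-\mathcal C$ be a compact set spanning a finite-dimensional space $\mathcal H$ of bounded continuous functions. An example is the additive spline class of BYH, with fixed knots and bounded coefficients. The convex hull of $\mathcal C$ is the unit ball of a norm $\|\cdot\|_{\mathcal C}$ on $\mathcal H$.

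Let $\partial L$ be the derivative of $L$ in its second argument, or any subgradient where the derivative does not exist. From a fixed $f^{(0)}$, Algorithm 1 of BYH repeats the following steps for $m=0,1,\ldots$:

1. Form the linear functional $G_m(d)=Q_n\{\partial L(y,f^{(m)}(x))\,d(x)\}$.
2. Choose $h_m\in\mathcal C$ to minimize $G_m$.
3. Choose $\alpha_m\in\mathbb R$ to minimize $\hat{\mathcal R}_n(f^{(m)}+\alpha h_m)$, and set $f^{(m+1)}=f^{(m)}+\alpha_mh_m$.

It returns $f^{(\tilde m)}$, where $\tilde m$ is the first index with $\hat{\mathcal R}_n(f^{(m)})-\hat{\mathcal R}_n(f^{(m+1)})\le\eta$, for a threshold $\eta>0$. A linear functional has the same minimum over $\mathcal C$ as over its convex hull. Hence
$$
\|h_m\|_{\mathcal C}\le1,\qquad \|d\|_{\mathcal C}\,G_m(h_m)\le G_m(d)\quad\text{for all }d\in\mathcal H. \tag{3}
$$

## 4 Theoretical Results

We begin with the iterations for a fixed sample. Theorem 1 of BYH asserts that $\mathcal R(f^{(m)})\to\mathcal R(f^*)$ as $m\to\infty$ with $n$ fixed. The following example shows that sampling error prevents this in general.

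**Example.** Let $Y$ be uniform on $[-1,1]$, and let $\pi=1/2+y/4$ be known. Use IPW with $L(y,v)=(y-v)^2/2$. Let $\mathcal F$ be the constants and $\mathcal C$ the constants in $[-1,1]$. Then $f^*=0$ and $\mathcal R(f)-\mathcal R(f^*)=f^2/2$. If any response is observed, every iterate $f^{(m)}$ with $m\ge1$ equals
$$
\bar Y=\frac{\sum_iR_iY_i/\pi(Y_i,X_i)}{\sum_iR_i/\pi(Y_i,X_i)},
$$
which is almost surely nonzero. The excess risk therefore stays at $\bar Y^2/2>0$.

Geometric convergence does hold for the objective to which the algorithm is applied.

**Theorem 1.** *Let $J$ be differentiable on $\mathcal F=f^{(0)}+\mathcal H$. Suppose that, for some $0<\mu\le\Lambda$ and all $f\in\mathcal F$ and $d\in\mathcal H$,*
$$
\frac\mu2\|d\|_{\mathcal C}^2\le J(f+d)-J(f)-J'(f)d\le\frac\Lambda2\|d\|_{\mathcal C}^2 . \tag{4}
$$
*Run steps 1–3 with objective $J$ and $G_m=J'(f^{(m)})$. Then, for every $u\in\mathcal F$,*
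$$
J(f^{(m)})-J(u)\le(1-\mu/\Lambda)^m\{J(f^{(0)})-J(u)\}.
$$
*In particular, $J(f^{(m)})\to\inf_{\mathcal F}J$.*

The choice $J=\hat{\mathcal R}_n$ describes the algorithm as implemented. The choice $J=\mathcal R$ and $u=f^*$ gives the conclusions of Proposition 2 and Theorem 1 of BYH for the algorithm run on the population risk. Such rates are well known (Boyd and Vandenberghe, 2004, Section 9.4; Locatello et al., 2017). Our proof compares each step with a move toward $u$, an idea used by Zhang and Yu (2005) and Nesterov (2013).

We now state the main result. Its proof is independent of Theorem 1.

**Theorem 2.** *Assume (C1)–(C4), and use either adjustment. Let $\hat f_n$ be the estimator (2), or any element of $\mathcal F$ with $\hat{\mathcal R}_n(\hat f_n)\le\hat{\mathcal R}_n(f^*)+o_P(1)$. Then, for every $\epsilon>0$,*
$$
\Pr\big(\|\hat f_n-f^*\|_\infty\le\epsilon\big)\to1\quad\text{as }n\to\infty .
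$$

Since $\max_{i\le n}|\hat f_n(X_i)-f^*(X_i)|\le\|\hat f_n-f^*\|_\infty$, this contains the conclusion of Theorem 2 of BYH. It also controls the error at new covariate values.

BYH use the same symbol for the minimizer (2) and for the output of the algorithm. The next theorem covers the second meaning.

**Theorem 3.** *Assume (C1)–(C5), and let the threshold $\eta=\eta_n>0$ tend to zero. Then the algorithm stops after finitely many steps. Moreover, $\|f^{(\tilde m)}-f^*\|_\infty\to0$ and $\mathcal R(f^{(\tilde m)})\to\mathcal R(f^*)$ in probability.*

The requirement $\eta_n\to0$ cannot be dropped. In the Example, take $f^{(0)}=b$ with $0<b^2/2<\eta$ and $\eta$ fixed. The first decrease tends to $b^2/2$ in probability, so the algorithm returns $b$ with probability tending to one.

Finally, consider the compactness condition (C3). Some restriction on $\mathcal F$ is unavoidable: over all bounded continuous functions, the IPW least squares fit interpolates the observed responses whenever the $X_i$ are distinct. Given a unique minimizer, (C3) holds for every finite-dimensional linear class. By the Arzelà–Ascoli theorem, it also holds for every closed, bounded, equicontinuous class on a compact $\mathcal X$. Another way to obtain conclusions in the maximum norm is to assume strong convexity in that norm. This case is covered too, with no assumption on the complexity of the class.

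**Proposition 3.** *Assume (C2). Let $\mathcal F$ be convex and bounded, and let $f^*$ minimize $\mathcal R$ over $\mathcal F$. Suppose that, for some $c>0$,*
$$
\mathcal R(f)+\mathcal R(u)-2\mathcal R\{(f+u)/2\}\ge c\|f-u\|_\infty^2\qquad(f,u\in\mathcal F). \tag{5}
$$
*Then the uniform closure of $\mathcal F$ satisfies (C3). Hence, under (C1) and (C4), Theorem 2 applies to minimizers over $\mathcal F$.*

## 5 Discussion

The proof of Theorem 2 uses two properties of the adjustment: $Q_n$ is positive, and $Q_ng\to Pg$ for each fixed $g$. Any other weighting or imputation scheme with these properties is covered by the same argument. The number of imputations need not grow, because the simulation error averages out over subjects.

We give no rate of convergence. We also take consistency of $\hat\pi$ and $\hat p_1$ as an assumption, as BYH do, and under MNAR this rests on identification conditions for the missingness model. The loss and the class are held fixed, so spline spaces of growing dimension and Huber losses with adaptive transition points lie outside our results.

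## Supplementary Materials

### S.1 Regularity Conditions

**(C1)** The triples $(X_i,Y_i,R_i)$ are independent copies of $(X,Y,R)$, and $\pi\ge\pi_0$ for a constant $\pi_0>0$.

**(C2)** The loss is measurable, and $L(y,\cdot)$ is continuous and convex on $\mathcal V$. The risk is finite on $\mathcal F$, and $E\{W_B(Y)\}<\infty$ for each $B$.

**(C3)** The minimizer $f^*$ is unique. In the norm $\|\cdot\|_\infty$, either (a) $\mathcal F$ is compact, or (b) $\mathcal F$ is convex and its closed balls are compact.

**(C4)** For each $B$, $\Delta_n(W_B)\to0$ in probability.

The last condition is used only in Theorem 3.

**(C5)** We have $\mathcal V=\mathbb R$, $L\ge0$ and $\mathcal F=f^{(0)}+\mathcal H$, and the line searches have solutions. For each $f\in\mathcal F$, the function $L(Y,\cdot)$ is almost surely differentiable at $f(X)$.

Conditions (C1), (C2) and (C4) correspond to the positivity, convexity and consistency requirements that BYH label (B4), (B3) and (B5), with the integrability made explicit. If $\mathcal F$ is bounded, we may take $\mathcal V$ bounded, and a single $B$ suffices. The differentiability in (C5) holds for the squared and Huber losses. It also holds for the absolute loss, because $Y$ has a conditional density. Estimators are taken to be measurable.

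### S.2 Proof of Proposition 1

Let $\bar Q_ng=E(Q_ng\mid\mathcal O)$. For IPW this is $Q_ng$. For BJ it replaces each average of draws by an integral against $\hat p_0$.

Substituting the true $\pi$ or $p_0$ for its estimate changes $\bar Q_ng$ by at most $\Delta_n(W_B)$. The result is an average of independent copies of
$$
\frac{R\,g(X,Y)}{\pi(Y,X)}\qquad\text{or}\qquad R\,g(X,Y)+(1-R)\,E\{g(X,Y)\mid X,R=0\}.
$$
Both variables are integrable with mean $Pg$, as is seen by conditioning on $(X,Y)$ and on $(X,R)$, respectively. The law of large numbers and (C4) give
$$
\bar Q_ng\to Pg\quad\text{in probability}. \tag{S.1}
$$
This settles IPW.

For BJ, put $g_M=g\,1\{|g|>M\}$. Given $\mathcal O$, the quantity $Q_n(g-g_M)$ is an average of $n$ independent terms bounded by $M$, so its conditional variance is at most $M^2/n$. Therefore
$$
E\big(|Q_ng-\bar Q_ng|\,\big|\,\mathcal O\big)\le Mn^{-1/2}+2\bar Q_n|g_M|.
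$$
By (S.1), the right side tends in probability to $2P|g_M|$. The conditional Markov inequality and bounded convergence yield
$$
\limsup_n\Pr(|Q_ng-\bar Q_ng|>t)\le2P|g_M|/t\qquad(t>0).
$$
Letting $M\to\infty$ completes the proof. ∎

### S.3 Proof of Proposition 2

Write $W=W_B$. Since $\pi\ge\pi_0$, we have $\rho_n=\sup|1/\hat\pi-1/\pi|=o_P(1)$. For IPW,
$$
\Delta_n(W)\le\rho_n\,n^{-1}\sum_iW(Y_i)=o_P(1).
$$

For BJ, $|\hat q-q|\le(\pi_0^{-1}+\rho_n)|\hat p_1-p_1|+\rho_np_1$. As $W\ge1$, there is $e_n=o_P(1)$ such that, at every $X_i$,
$$
|\hat A-A|\le\int|\hat q-q|\,dy\le e_n,\qquad\int W|\hat q-q|\,dy\le e_n\int Wp_1\,dy .
$$

If $W$ is bounded, use $A(\hat p_0-p_0)=\hat q-q+(A-\hat A)\hat p_0$. This gives
$$
\Delta_n(W)\le2e_n\,(\sup W)\,\frac1n\sum_{i:R_i=0}\frac1{A(X_i)} .
$$
By (1), the last average has expectation at most one, so $\Delta_n(W)=o_P(1)$.

If instead $\sup\pi<1$, then $A\ge a$ for a constant $a>0$. Use $\hat A(\hat p_0-p_0)=\hat q-q+(A-\hat A)p_0$. When $e_n\le a/2$, this gives
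$$
\Delta_n(W)\le\frac{2e_n}{a}\cdot\frac1n\sum_{i:R_i=0}\int W(y)\{p_1(y\mid X_i)+p_0(y\mid X_i)\}\,dy .
$$
The density $p_1$ is at most $\pi_0^{-1}$ times the density of $Y$ given $X$. Hence the last average has expectation at most $(\pi_0^{-1}+1)E\{W(Y)\}$, and again $\Delta_n(W)=o_P(1)$. ∎

### S.4 Proof of Theorem 1

Put $f=f^{(m)}$, $d=u-f$ and $t=\mu/\Lambda$. Use in turn the line search, the upper bound in (4) together with (3), and the lower bound in (4):
$$
J(f^{(m+1)})\le J(f+t\|d\|_{\mathcal C}h_m)\le J(f)+t\Big\{J'(f)d+\frac\mu2\|d\|_{\mathcal C}^2\Big\}\le J(f)+t\{J(u)-J(f)\}.
$$
Subtract $J(u)$ and iterate. ∎

### S.5 Proof of Theorem 2

Put $D_n(f)=\hat{\mathcal R}_n(f)-\hat{\mathcal R}_n(f^*)$ and $D(f)=\mathcal R(f)-\mathcal R(f^*)$.

*Step 1: reduction to finitely many functions.* Let $K\subset\mathcal F$ be compact, and let $B$ bound the norms of $f^*$ and of all members of $K$. Define
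$$
\omega_r(y)=\sup\{|L(y,v)-L(y,v')|:\ v,v'\in\mathcal V\cap[-B,B],\ |v-v'|\le r\}.
$$
Continuity of $L(y,\cdot)$ makes $\omega_r$ measurable and gives $\omega_r\downarrow0$ as $r\downarrow0$. Since $\omega_r\le W_B$, it follows that $P\omega_r\to0$.

If $f,u\in K$ and $\|f-u\|_\infty\le r$, positivity of $Q_n$ and $P$ gives
$$
|D_n(f)-D_n(u)|\le Q_n\omega_r,\qquad|D(f)-D(u)|\le P\omega_r .
$$
In particular, $D$ is continuous. Cover $K$ by balls of radius $r$ centered at $u_1,\ldots,u_k\in K$. Then
$$
\sup_K|D_n-D|\le\max_{j\le k}|D_n(u_j)-D(u_j)|+Q_n\omega_r+P\omega_r .
$$
Apply Proposition 1 to $\omega_r$ and to the $k$ functions $L(y,u_j(x))-L(y,f^*(x))$. The right side tends in probability to $2P\omega_r$. Since $r$ is arbitrary,
$$
\sup_K|D_n-D|\to0\quad\text{in probability}. \tag{S.2}
$$

*Step 2: exclusion of distant functions.* Take
$$
K=\{f\in\mathcal F:\|f-f^*\|_\infty\ge\epsilon\}\ \text{ under (C3)(a)},\qquad K=\{f\in\mathcal F:\|f-f^*\|_\infty=\epsilon\}\ \text{ under (C3)(b)}.
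$$
This set is compact and omits the unique minimizer, so $D\ge2\delta$ on $K$ for some $\delta>0$. By (S.2), $D_n\ge\delta$ on $K$ with probability tending to one.

Under (C3)(b), the function $D_n$ is convex and vanishes at $f^*$. Restricting it to the segment from $f^*$ to $f$ shows that, on the same event,
$$
D_n(f)\ge\frac\delta\epsilon\|f-f^*\|_\infty\quad\text{whenever }\|f-f^*\|_\infty\ge\epsilon . \tag{S.3}
$$

In both cases, with probability tending to one, every $f\in\mathcal F$ at distance at least $\epsilon$ from $f^*$ has $D_n(f)\ge\delta$. Since $D_n(\hat f_n)\le o_P(1)$, the theorem follows. ∎

### S.6 Proof of Theorem 3

The objective is nonnegative, and each step before stopping lowers it by more than $\eta_n$. Hence $\tilde m$ is finite. Write $f=f^{(\tilde m)}$, $h=h_{\tilde m}$ and $G=G_{\tilde m}$. Convexity of the loss and positivity of $Q_n$ give
$$
G(d)\le D_n(f+d)-D_n(f)\qquad(d\in\mathcal H). \tag{S.4}
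$$

Fix $\epsilon>0$. The class $\mathcal F=f^{(0)}+\mathcal H$ satisfies (C3)(b), and all norms on $\mathcal H$ are equivalent. By (S.3) and Proposition 1, there is $\gamma>0$ such that the following event $E_n$ has probability tending to one:

- $D_n(u)\ge\gamma\|u-f^*\|_{\mathcal C}$ for all $u\in\mathcal F$ with $\|u-f^*\|_\infty\ge\epsilon$;
- $D_n(f^{(0)})\le D(f^{(0)})+1$.

Suppose that $E_n$ occurs and $\|f-f^*\|_\infty\ge\epsilon$. Since $D_n(f)\le D_n(f^{(0)})$, the function $f$ lies in the nonrandom compact set
$$
K=\{u\in\mathcal F:\gamma\|u-f^*\|_{\mathcal C}\le D(f^{(0)})+1\}.
$$
Taking $d=f^*-f$ in (3) and (S.4) gives $G(h)\le-\gamma$. For $s>0$, (S.4) then gives $D_n(f-sh)-D_n(f)\ge s\gamma$. The line search and the stopping rule give $D_n(f+sh)-D_n(f)\ge-\eta_n$. Adding the two inequalities,
$$
D_n(f+sh)-2D_n(f)+D_n(f-sh)\ge s\gamma-\eta_n . \tag{S.5}
$$

Now consider
$$
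\frac{D(u+sw)-2D(u)+D(u-sw)}{s},\qquad(u,w)\in K\times\mathcal C .
$$
This is continuous in $(u,w)$. It decreases to zero as $s\downarrow0$, by convexity, the differentiability in (C5) and dominated convergence. By Dini's theorem, there is a fixed $s>0$ for which it is at most $\gamma/2$ throughout $K\times\mathcal C$.

For this $s$, inequality (S.5) forces
$$
4\sup_{K'}|D_n-D|\ge s\gamma/2-\eta_n,
$$
where $K'=\{u+tw:u\in K,\ w\in\mathcal C,\ |t|\le s\}$ is compact. By (S.2), this event has probability tending to zero. Thus $\|f-f^*\|_\infty\to0$ in probability. Convergence of the risk follows from the continuity of $D$. ∎

### S.7 Proof of Proposition 3

The argument is in the spirit of Grothendieck (1954). Let $\bar{\mathcal F}$ be the uniform closure of $\mathcal F$, and let $B$ bound it. With $\omega_r$ as in Section S.5,
$$
|\mathcal R(f)-\mathcal R(u)|\le P\omega_r+E\big[W_B(Y)\,1\{|f(X)-u(X)|>r\}\big].
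$$
Thus $\mathcal R$ is uniformly continuous on $\bar{\mathcal F}$ for the $L^2$ norm under the law of $X$. Consequently (5) extends to $\bar{\mathcal F}$, and $f^*$ is the unique minimizer there.

By (5), every $L^2$-Cauchy sequence in $\bar{\mathcal F}$ is uniformly Cauchy. Hence $\bar{\mathcal F}$ is a closed, bounded, convex subset of $L^2$, and each evaluation $f\mapsto f(x)$ is $L^2$-continuous on it. The sublevel and superlevel sets of an evaluation are closed and convex, hence weakly closed. Evaluations are therefore weakly continuous on $\bar{\mathcal F}$.

Every sequence in $\bar{\mathcal F}$ has a subsequence converging weakly to a member of $\bar{\mathcal F}$. This subsequence converges pointwise, hence in $L^2$ by bounded convergence, and hence uniformly. So $\bar{\mathcal F}$ is compact.

Finally, a minimizer $\hat f_n$ over $\mathcal F$ satisfies $\hat{\mathcal R}_n(\hat f_n)\le\hat{\mathcal R}_n(f^*)$, so Theorem 2 for $\bar{\mathcal F}$ applies to it. ∎
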